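# The Limits of Redeployment with Responsive Decision Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy can a decision maker recover by redeploying a classifier to a population that responds to it? Under induced covariate shift, Chen, Tang, Zhang and Liu bound the loss from training on the source by a multiple of $\sqrt{V\cdot\text{source error}}$, where $V$ bounds the variance of the importance weights. With $n$ noiseless examples, their argument gives a rate of $n^{-1/2}$. We determine how far this can be improved by any learner that may also observe the responses to $k$ deployments. Let $\nu$ bound the best source error, and let $V\ge\max\{\nu,1/n\}$. For every class with finite VC dimension and infinite Littlestone dimension, including linear classifiers, the minimax excess induced risk is

$$\min\Big\{1,\ \sqrt{V\nu}+\sqrt{\frac{V}{n(k+1)}}+\frac{V^{1/3}}{n^{2/3}}\Big\}$$

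up to a factor polynomial in the VC dimension and $\log n$. Redeployment therefore improves the exponent from $1/2$ to $2/3$, and no number of deployments improves it further. For noiseless threshold classifiers in any dimension, our bounds match up to absolute constants. We also give a class on which redeployment does not improve the exponent at all if the final classifier must belong to the class.

## 1 Introduction

A classifier that makes few errors on historical data can make many once people react to it. A lender's rule may misjudge a rare type of applicant. If these applicants are wrongly approved, others may imitate them, and if they are wrongly rejected, they may keep applying. The relevant measure of performance is then the error of $h$ on the distribution $\mathcal D(h)$ that its deployment creates:

$$\text{Induced risk:}\qquad \mathrm{Err}_{\mathcal D(h)}(h):=\mathbb P_{\mathcal D(h)}(h(X)\ne Y).$$

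Chen et al. (2023) relate this quantity to the error on the source distribution $\mathcal D_S$. Suppose the response is a covariate shift with importance weights $\omega_x(h)$. Their Theorem 4.2 compares the source optimal classifier $h_S^*$ with the minimizer $h_T^*$ of the induced risk:

$$\mathrm{Err}_{\mathcal D(h_S^*)}(h_S^*)-\mathrm{Err}_{\mathcal D(h_T^*)}(h_T^*)\le\sqrt{\mathrm{Err}_{\mathcal D_S}(h_T^*)}\Big(\sqrt{\mathrm{Var}\,\omega_X(h_S^*)}+\sqrt{\mathrm{Var}\,\omega_X(h_T^*)}\Big).\tag{1}$$

Estimation error passes through the same square root. Even when a perfect classifier exists, a source error of order $1/n$ only guarantees an induced risk of order $n^{-1/2}$.

Chen et al. study source training because response data are unavailable before deployment and retraining is expensive. We ask how much of the loss is caused by these two restrictions. For a fixed target distribution, one batch of target data would restore the rate $1/n$. Here each new classifier creates a new target, and part of the loss cannot be recovered.

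### 1.1 Our Contributions

We allow $n$ examples in total and $k$ deployments.

- **Source guarantee ⇒ Guarantee after redeployment.** For every VC class, $k$ deployments reduce the statistical term by a factor of about $\sqrt{k+1}$, until it reaches $V^{1/3}n^{-2/3}$ (Theorem 3.1). The response map may be unknown and discontinuous, and the labels may be noisy.
- **Lower bound for every learner.** This tradeoff is optimal for every VC class of infinite Littlestone dimension (Theorem 3.2). In the noiseless case with unlimited deployments, every nontrivial class has one of three rates, up to logarithms: $n^{-1}$, $n^{-2/3}$ or $1$ (Corollary 3.3).
- **Exact rates for thresholds.** For coordinatewise thresholds in dimension $d$, we find the joint dependence on $n,k,V,d$ up to absolute constants (Section 4).
- **Lower bound for proper learners.** On a class of VC dimension one, every learner that outputs a member of the class has rate $\Omega(n^{-1/2})$, for any $k$ (Theorem 5.1). This includes repeated empirical risk minimization.

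### 1.2 Related Work

Importance weights with a bounded second moment were studied by Cortes et al. (2010). Hanneke and Kpotufe (2019) give minimax rates for combining source and target samples. In both works the target does not depend on the classifier.

**Performative Prediction.** Induced risk is the performative risk of Perdomo et al. (2020) for the 0-1 loss. Mendler-Dünner et al. (2020) count both samples and deployments under strong convexity and Lipschitz responses. Kirev et al. (2025) and Rodemann et al. (2026) prove generalization bounds under linear and Wasserstein-Lipschitz responses, respectively. For convex losses and arbitrary responses, Farina and Perdomo (2026) find an $\epsilon$-stable mixture with $\tilde O(d\log(1/\epsilon))$ deployments, and ask whether samples trade off against deployments. We establish such a tradeoff for classification, which does not settle their question for convex losses.

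**Smoothed Online Learning.** This is the closest technical work. An adversary chooses distributions whose densities with respect to a base measure are at most $1/\sigma$. When the base measure is known, the regret depends logarithmically on $1/\sigma$ (Haghtalab et al., 2021), and Block and Polyanskiy (2023) extend the model to $f$-divergence constraints. When it is unknown, the optimal regret over $T$ rounds is $\tilde\Theta(\sqrt{dT/\sigma})$, even without noise (Block et al., 2024; Blanchard, 2024).

We borrow two ideas from the last two papers: hiding the support of the base measure along a search path, and bounding how often an adversary can visit unexplored regions. Our learner has finitely many samples from the base measure and finitely many updates, which changes the answer. Substituting the natural truncation level $\sigma\approx\epsilon/V$ into their regret bound suggests only $n^{-1/3}$, which is worse than source training. We know of no earlier guarantee with an exponent better than $1/2$ for general VC classes in our model.

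**Counterexamples and Abstention.** A deployment resembles an equivalence query (Angluin, 1988; Littlestone, 1988; Braverman et al., 2026), and the finite Littlestone case of Corollary 3.3 follows from the classical argument. Our learner also separates points on which a mistake is informative from a small uncertain region. This principle comes from prediction with abstention (Goel et al., 2023; Yu and Blanchard, 2026).

## 2 Notation and Formulation

*The Appendix contains complete proofs.*

A classifier is a map $h:\mathcal X\to\{-1,+1\}$, and $\mathcal H$ is a class of classifiers. We make the usual measurability assumptions. The source $\mathcal D_S$ has feature marginal $\mu$. Every classifier $h$, whether or not it lies in $\mathcal H$, induces a distribution $\mathcal D(h)$. It has the same conditional law of $Y$ given $X$ as the source, and its feature marginal has density $\omega_x(h)$ with respect to $\mu$.

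We call $(\mathcal D_S,\mathcal D(\cdot))$ a **$(V,\nu)$-instance** if

- $\mathrm{Var}_{X\sim\mu}\,\omega_X(h)\le V$ for every classifier $h$, and
- some $f\in\mathcal H$ has $\mathrm{Err}_{\mathcal D_S}(f)\le\nu$.

The Cauchy–Schwarz step behind (1) shows that, for every event $E$,

$$\mathbb P_{\mathcal D(h)}(E)\le\mathbb P_{\mathcal D_S}(E)+\sqrt{V\,\mathbb P_{\mathcal D_S}(E)}.\tag{2}$$

An **$(n,k)$-learner** deploys at most $k$ classifiers in sequence and draws at most $n$ labeled examples. Each example is a fresh draw from $\mathcal D_S$ or from the distribution induced by the currently deployed classifier. All choices may be adaptive and randomized. The learner then outputs a classifier $\hat h$, which does not count as a deployment. It knows $\mathcal H,V,\nu$ but not the instance. The minimax excess induced risk is

$$R_{\mathcal H}(n,k;V,\nu):=\inf_{\text{learners}}\ \sup_{\text{instances}}\Big(\mathbb E\,\mathrm{Err}_{\mathcal D(\hat h)}(\hat h)-\inf_{h\in\mathcal H}\mathrm{Err}_{\mathcal D(h)}(h)\Big).$$

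Throughout, $n\ge2$, $k\ge0$, $0\le\nu\le1$ and $V\ge\max\{\nu,1/n\}$. For smaller $V$, inequality (2) shows that the response changes the usual bound on source error by at most a constant factor. We write

$$r(n,k):=\sqrt{\frac{V}{n(k+1)}}+\frac{V^{1/3}}{n^{2/3}}.$$

The *Littlestone dimension* of $\mathcal H$ is the supremum of the depths $L$ for which there are points $x(b)$, indexed by sign strings of length less than $L$, with the following property. For every $b\in\{\pm1\}^L$, some $f\in\mathcal H$ satisfies $f(x(b_{<j}))=b_j$ for all $j\le L$. Binary search shows that this dimension is infinite for thresholds and linear classifiers.

### 2.1 Example: A Concentrated Response

Suppose a fraction $\epsilon$ of the population moves to a set of profiles $S(h)$, so that the induced marginal is $(1-\epsilon)\mu+\epsilon\,\mu(\cdot\mid S(h))$. We say that the response *moves mass $\epsilon$ to $S(h)$*. In this case

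$$\mathrm{Var}\,\omega_X(h)=\epsilon^2\,\frac{1-\mu(S(h))}{\mu(S(h))}\le\frac{\epsilon^2}{\mu(S(h))}.\tag{3}$$

All our lower bounds use responses of this form on finitely supported sources.

## 3 General Bounds

### 3.1 Upper Bound

We first show that redeployment improves on the source guarantee for every VC class.

**Theorem 3.1 (Source guarantee ⇒ Guarantee after redeployment).** *There is an absolute constant $C$ such that every class of VC dimension $1\le d<\infty$ satisfies*

$$R_{\mathcal H}(n,k;V,\nu)\le C\sqrt{V\nu}+C\,(d\ln(en))^3\,r(n,k).$$

*The bound holds for the expected induced risk itself, and the learner does not need to know $\nu$.*

By (2), a response needs a set of source mass about $\epsilon^2/V$ to create an error of $\epsilon$. If all the learner's errors stay in one region of mass about $1/n$, that region should be exhausted after about $V/(n\epsilon^2)$ deployments. The difficulty is that retraining can move the errors to a new region each time.

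We use the source sample to prevent this. We construct a predictor whose mistakes, apart from $O(d\log n)$ of them, lie in a region of mass $O((d\log n)^3/n)$ over the entire interaction. This holds even though the responses depend on the source sample through the deployed classifiers.

### 3.2 Lower Bound

The next result shows that none of the three terms can be removed.

**Theorem 3.2 (Lower bound for every learner).** *Every class of infinite Littlestone dimension satisfies*

$$R_{\mathcal H}(n,k;V,\nu)\ge\frac1{60}\min\big\{1,\ \sqrt{V\nu}+r(n,k)\big\}.$$

The term $\sqrt{V\nu}$ comes from a two-point example. It shows that no learner improves (1) by more than a constant factor in the worst case.

For the other terms, we hide $L$ rare profiles, of total mass about $1/n$, along a random branch of a search tree. The population moves mass $\epsilon\approx\sqrt{V/(nL)}$ to the *first* misclassified profile on the branch. Observing this profile takes one deployment and about $1/\epsilon$ examples, and it reveals only two further levels on average. The learner therefore fails unless $L\lesssim1+\min\{k,n\epsilon\}$. The two cases of the minimum give the two terms of $r(n,k)$. The response is a fixed function of the deployed classifier and has no memory.

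### 3.3 How to Use the Bounds

**Choosing the number of deployments.** Consider a fixed class covered by both theorems, take $\nu=0$, and ignore logarithms. Reducing the worst-case induced risk by a factor $\lambda$ takes about $\lambda^2$ deployments. The gain stops at $k\approx(Vn)^{1/3}$. Equivalently, the number of examples needed to reach a small induced risk $\epsilon$ is of order

$$\frac{V}{(k+1)\epsilon^2}+\frac{\sqrt V}{\epsilon^{3/2}}.$$

**Deciding whether the supervised rate can be recovered.** Taking $k=n$ lets the learner redeploy after every example.

**Corollary 3.3 (Three rates).** *Fix $V>0$ and a class with $|\mathcal H|\ge3$. As $n\to\infty$,*

$$R_{\mathcal H}(n,n;V,0)=\begin{cases}\Theta(n^{-1})&\text{if the Littlestone dimension is finite},\\ \tilde\Theta(n^{-2/3})&\text{if it is infinite and the VC dimension is finite},\\ \Theta(1)&\text{if the VC dimension is infinite}.\end{cases}$$

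*The constants may depend on $\mathcal H$ and $V$, and $\tilde\Theta$ hides powers of $\log n$.*

## 4 Threshold Classifiers

Chen et al. instantiate (1) for threshold rules. For these we can remove the logarithms and determine the dependence on dimension. Let $\mathcal T_d$ consist of the classifiers $h_\tau$ on $[0,1]^d$, for $\tau\in\mathbb R^d$, that accept $x$ exactly when $x_i\ge\tau_i$ for every $i$. In this section we assume $n\ge d$ and $V\ge d/n$.

### 4.1 Upper Bound

**Theorem 4.1.** *A polynomial-time learner that deploys and outputs only members of $\mathcal T_d$ has expected induced risk at most $8\,r(n/d,k)$ on every $(V,0)$-instance.*

The learner always uses the strictest threshold that accepts every positive example seen so far. Its error regions are nested, so retraining cannot create new errors.

### 4.2 Lower Bound

**Theorem 4.2.** *If $\mathcal H$ is $\mathcal T_d$ or the class of affine halfspaces in $\mathbb R^d$, then*

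$$R_{\mathcal H}(n,k;V,0)\ge\frac1{40}\min\Big\{1,\ \sqrt{\frac{Vd}{n(k+1)}}+V^{1/3}\Big(\frac dn\Big)^{2/3}\Big\}.$$

The sum is $r(n/d,k)$, so the two theorems match for $\mathcal T_d$.

## 5 Proper Learners

A learner is *proper* if its output lies in $\mathcal H$, as the classifiers in (1) do. The learner of Theorem 3.1 is not proper, and in general it cannot be.

**Theorem 5.1 (Lower bound for proper learners).** *There is a class of VC dimension one such that, for all $n,k,V$, every proper $(n,k)$-learner has expected excess induced risk at least*

$$\tfrac16\min\{1,\sqrt{V/n}\}$$

*on some $(V,0)$-instance. This holds even if the learner is told $\mu$ and all the weights $\omega_x(h)$. On the same class, an unrestricted learner achieves $9/n$ with three deployments.*

## 6 Conclusions and Future Directions

The population bound of Chen et al. is optimal up to a constant among all learners. Its finite-sample counterpart can be improved by redeployment, but for standard classes such as linear classifiers the improvement ends at $n^{-2/3}$.

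Our general upper bound leaves a gap polynomial in $d\log n$, and its learner is not computationally efficient. Our lower bounds apply to the full family of responses allowed by the variance condition, so particular utility models may permit faster rates. The corresponding tradeoff under target shift remains to be determined.

## Appendix A: Proof of Results

Section A.1 constructs an online predictor, which Section A.2 uses to prove Theorem 3.1. Sections A.3–A.7 prove the remaining results in order. Constants in $O(\cdot)$ are absolute.

### A.1 An Online Predictor That Uses Source Features

Put $\Delta=d\ln(en)$ and $N=\lfloor n/2\rfloor$. Let $1\le T\le n$ and $1\le M\le6n^2$. Consider a filtration $(\mathcal F_t)_{t=0}^T$ with the following properties.

- The points $u_1,\dots,u_N$ are independent draws from $\mu$ and are $\mathcal F_0$-measurable.
- The point $X_t$ is $\mathcal F_t$-measurable. Its conditional law $Q_t$ given $\mathcal F_{t-1}$ has a $\mu$-density $q_t$ with $\int q_t^2\,d\mu\le M$.
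- The label of $X_t$ is $f(X_t)$, for a fixed $f\in\mathcal H$.

The predictor knows the $u_i$ and the earlier labeled points, and must predict $f(X_t)$. It combines two components.

**Cells.** For a list $K$ of examples labeled by $f$, let $\mathcal H_K$ be the set of hypotheses consistent with $K$. An *$i$-cell* is an equivalence class of $\mathcal H_K$ under agreement on $u_1,\dots,u_i$. By Sauer's lemma, the number $c_i(K)$ of $i$-cells satisfies $1\le c_i(K)\le(N+1)^d\le e^\Delta$.

A cell is *split at $x$* if two of its members disagree at $x$. Draw a random cell by choosing $i$ uniformly from $\{0,\dots,N-1\}$ and then choosing an $i$-cell uniformly. Define

$$A_K=\{x:\text{the random cell is split at }x\text{ with probability}>1/3\}.$$

For $x\notin A_K$ there is a label $v_K(x)$ such that, with probability at least $1/3$, all members of the random cell give $x$ that label.

**Compression.** We use the following standard consequence of boosting (Freund, 1995; David et al., 2016). There are an integer $\kappa=O(\Delta)$ and a fixed map $\mathrm{rec}$ from sequences of labeled examples to classifiers with this property. Every sample of at most $n$ examples that is consistent with $\mathcal H$ is classified correctly by $\mathrm{rec}(\sigma)$, for some sequence $\sigma$ of at most $\kappa$ of its own examples, with repetitions allowed. Let $g_t$ be such a classifier for the first $t-1$ examples.

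**The predictor.** Start with $K$ empty. At time $t$:

1. If $X_t\in A_K$, predict $g_t(X_t)$.
2. Otherwise predict $v_K(X_t)$, and append $(X_t,f(X_t))$ to $K$ if the prediction is wrong.

Ties are broken by fixed rules. If it is run on a labeled history inconsistent with $\mathcal H$, the predictor returns $+1$.

**Proposition A.1.** *There is an absolute constant $C_1\ge1$ such that, if $T\ge C_1(\Delta+\Delta^5M/n)$, the predictor makes at most $T/20$ mistakes with probability at least $1-4/n$.*

We first establish three lemmas. Put $B=nTM$, and let $G$ be the event that $q_t(X_t)\le B$ for all $t$. Since $\mathbb E[q_t(X_t)\mid\mathcal F_{t-1}]\le M$, Markov's inequality gives $\mathbb P(G^c)\le1/n$. Also $\ln(1+TB)=O(\Delta)$.

The first lemma bounds the cost of treating a few adaptively generated points as fixed.

**Lemma A.2.** *Fix $I\subseteq\{1,\dots,T\}$. Let $Z_0\ge0$ be an $\mathcal F_0$-measurable function on $\mathcal X^I$ with $\mathbb E Z_0(z)\le1$ for every $z$. For $t\notin I$, let $\psi_t\ge0$ be an $\mathcal F_{t-1}$-measurable function with $\int\psi_t(z,x)\,dQ_t(x)\le1$ for every $z$. Then, writing $X_I=(X_i)_{i\in I}$,*

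$$\mathbb E\Big[\mathbb 1_G\,Z_0(X_I)\prod_{t\notin I}\psi_t(X_I,X_t)\Big]\le B^{|I|}.$$

*Proof.* Let $z^{(t)}\in\mathcal X^I$ have coordinates $X_i$ for $i\le t$ and free variables $z_i$ for $i>t$. Define

$$S_t=\prod_{i\in I,\,i\le t}\frac{\mathbb 1[q_i(X_i)\le B]}{B}\ \int Z_0(z^{(t)})\prod_{s\le t,\,s\notin I}\psi_s(z^{(t)},X_s)\prod_{i\in I,\,i>t}d\mu(z_i).$$

If $t\notin I$, Tonelli's theorem and the assumption on $\psi_t$ give $\mathbb E[S_t\mid\mathcal F_{t-1}]\le S_{t-1}$. If $t\in I$, the conditional expectation integrates coordinate $t$ against $B^{-1}q_t\mathbb 1[q_t\le B]\,d\mu\le d\mu$, so the same inequality holds. Hence $\mathbb E S_T\le\mathbb E S_0\le1$, which implies the claim. ∎

**Lemma A.3.** *The list $K$ never has more than $J=\lfloor3\Delta\rfloor$ elements. Let $A^*$ be the union of the sets $A_K$ used during the run. On $G$, outside an event of probability at most $1/n$, we have $\mu(A^*)\le\rho$ for a deterministic $\rho=O(\Delta^3/n)$.*

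*Proof.* The potential $\Phi(K)=N^{-1}\sum_{i<N}\ln c_i(K)$ lies in $[0,\Delta]$. When an example is appended, every cell that unanimously gave it the wrong label disappears, and no cell is created. If a fraction $\gamma_i$ of the $i$-cells disappears, then $\ln c_i$ falls by at least $\gamma_i$. The average of the $\gamma_i$ is at least $1/3$, so $\Phi$ falls by at least $1/3$. This proves the first claim.

Now fix a deterministic list $K$ labeled by $f$. Let $a_i(x)$ be the fraction of $i$-cells split at $x$, and let $\bar a_i=\int a_i\,d\mu$. These depend only on $u_1,\dots,u_i$, and

$$c_0=1,\qquad c_{i+1}=c_i\,(1+a_i(u_{i+1})).$$

Since $1/(1+a)\le1-a/2$ on $[0,1]$, we have $\mathbb E[c_i/c_{i+1}\mid u_1,\dots,u_i]\le e^{-\bar a_i/2}$. Thus $c_j^{-1}\exp(\frac12\sum_{i<j}\bar a_i)$ is a supermartingale in $j$ that starts at $1$. Markov's inequality gives $\mu(A_K)\le\frac3N\sum_{i<N}\bar a_i$. Together with $c_N\le e^\Delta$, this yields

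$$\mathbb E\exp\big(N\mu(A_K)/6-\Delta\big)\le1.$$

Let $K(z)$ be the list $z$ labeled by $f$. Apply Lemma A.2 with $Z_0(z)=\exp(N\mu(A_{K(z)})/6-\Delta)$ and $\psi_t=1$. Sum over all $I$ with $|I|\le J$, using $\sum_IB^{|I|}\le(1+TB)^J$. By Markov's inequality, on $G$ and outside an event of probability at most $1/n$, all these sets $I$ satisfy

$$N\mu(A_{K(X_I)})/6\le\Delta+J\ln(1+TB)+\ln n=O(\Delta^2).$$

The run uses at most $J+1$ lists, each of the form $K(X_I)$, and $N\ge n/3$. The second claim follows. ∎

**Lemma A.4.** *There is a deterministic $1\le\Gamma=O(\Delta^2)$ such that on $G$, outside an event of probability at most $1/n$,*

$$\sum_{s<t}Q_s(g_t\ne f)\le\Gamma\qquad\text{for all }t\le T.$$

*Proof.* Fix $t$ and a sequence of at most $\kappa$ indices smaller than $t$, with underlying set $I$. For $z\in\mathcal X^I$, let $g_z$ be the result of applying $\mathrm{rec}$ to the corresponding sequence of points, labeled by $f$. Take $Z_0=1$. For $s<t$ with $s\notin I$, take

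$$\psi_s(z,x)=\mathbb 1[g_z(x)=f(x)]\,\exp\big(Q_s(g_z\ne f)\big),$$

and take $\psi_s=1$ for $s\ge t$. Lemma A.2 applies because $(1-p)e^p\le1$.

Summed over $t$ and all index sequences, the bounds from that lemma total at most $T(1+TB)^\kappa$. Hence on $G$, outside an event of probability at most $1/n$, every product $\prod_{s\notin I}\psi_s(X_I,X_s)$ is at most $nT(1+TB)^\kappa$. For the sequence that defines $g_t$, all the indicators equal one. Taking logarithms and adding at most $\kappa$ for the terms with $s\in I$ proves the claim. ∎

*Proof of Proposition A.1.* Put $\beta=1/100$. There are at most $J$ mistakes in case 2 of the predictor, and $J\le\beta T$ if $C_1$ is large.

Let $K_t$ be the list at the start of time $t$, and let $E_t=A_{K_t}\cap\{g_t\ne f\}$. This set is determined by $\mathcal F_{t-1}$, and a mistake in case 1 means that $X_t\in E_t$. Define

$$\lambda=M/\beta,\qquad\theta=\lambda\Gamma/\beta,\qquad\bar q_t=q_t\mathbb 1[q_t\le\lambda],\qquad W_t=\sum_{s<t}\bar q_s.$$

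With probability at least $1-3/n$, the bounds of Lemmas A.3 and A.4 both hold. On this event we split $Q_t(E_t)$ into three parts. First, $Q_t(q_t>\lambda)\le M/\lambda=\beta$. Second,

$$\int_{E_t}\bar q_t\,\mathbb 1[W_t>\theta]\,d\mu\le\frac\lambda\theta\int_{E_t}W_t\,d\mu\le\frac{\lambda\Gamma}\theta=\beta.$$

Third, $\sum_t\bar q_t(x)\mathbb 1[W_t(x)\le\theta]\le\theta+\lambda$ for every $x$, and each $E_t$ lies in $A^*$. Therefore

$$\sum_tQ_t(E_t)\le2\beta T+\rho(\theta+\lambda)=2\beta T+O(\Delta^5M/n)\le3\beta T$$

if $C_1$ is large. By the Azuma–Hoeffding inequality, $\sum_t\mathbb 1[X_t\in E_t]$ exceeds $\sum_tQ_t(E_t)+\beta T$ with probability at most $e^{-2\beta^2T}\le1/n$. So with probability at least $1-4/n$, the total number of mistakes is at most $5\beta T=T/20$. ∎

### A.2 Proof of Theorem 3.1

**Parameters.** Let $k^*=(Vn)^{1/3}\ge1$ and $r=r(n,k)$. Then

$$r\ge k^*/n,\qquad V/(nr^2)\le\min\{k+1,k^*\}.\tag{4}$$

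Suppose first that $k<6C_1\Delta^2$. Empirical risk minimization on $n$ source examples has expected source error $O(\nu+\Delta/n)$, by the Vapnik–Chervonenkis relative deviation bound (see Boucheron et al., 2005). By (2), Jensen's inequality and $\nu\le V$, its expected induced risk is

$$O\big(\sqrt{V\nu}+\Delta/n+\sqrt{V\Delta/n}\big).$$

This suffices, because $1/n\le r$ and $\sqrt{V/n}\le\sqrt{k+1}\,r=O(\Delta r)$.

Now suppose that $k\ge6C_1\Delta^2$. Put $\epsilon_0=56C_1\Delta^3r$. We may assume $\epsilon_0<1$, since otherwise the theorem is trivial. Set

$$M=\frac2{\epsilon_0}+\frac{4V}{\epsilon_0^2},\qquad T=\big\lceil C_1(\Delta+\Delta^5M/n)\big\rceil,\qquad m=\lceil6\Delta/\epsilon_0\rceil.$$

From (4) we obtain $k^*\le n$, then $1\le M\le2n+4nk^*\le6n^2$, and

$$T\le3C_1\Delta^2+\tfrac14\min\{k+1,k^*\}.$$

It follows that $T\le k$ and $Tm\le(4C_1\Delta^2k^*)(7\Delta/\epsilon_0)\le n/2$.

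**The learner.** To handle noise, we run weighted majority (Littlestone and Warmuth, 1994) over possible corrections of the labels, in the manner of Ben-David et al. (2009).

Draw $N$ source examples and keep their features $u_1,\dots,u_N$. Create one expert for each $b\in\{\pm1\}^T$. Its initial weight is $(1/8)^j(7/8)^{T-j}$, where $j$ is the number of negative entries of $b$. These weights sum to one. In round $t=1,\dots,T$:

1. Expert $b$ proposes the classifier given by the predictor of Section A.1 on the history $(X_s,b_sY_s)_{s<t}$.
2. Deploy the weighted majority vote $h_t$ and draw $m$ examples from $\mathcal D(h_t)$.
3. If none is misclassified, stop. Otherwise let $(X_t,Y_t)$ be the first misclassified example, and halve the weight of every expert that did not predict $Y_t$ at $X_t$.

Output the deployed classifier with the smallest empirical error on its own batch. By the bounds above, this is an $(n,k)$-learner.

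**Some deployed classifier is accurate.** Fix $f\in\mathcal H$ with source error at most $\nu$. Write $\epsilon=\epsilon_0+200\sqrt{V\nu}$ and $\epsilon_t=\mathrm{Err}_{\mathcal D(h_t)}(h_t)$.

Consider an auxiliary run that always lasts $T$ rounds. As long as $\epsilon_1,\dots,\epsilon_t>\epsilon$, it draws $(X_t,Y_t)$ from $\mathcal D(h_t)$ conditioned on $h_t(X)\ne Y$. Afterwards it draws $X_t\sim\mu$ and sets $Y_t=f(X_t)$. The first misclassified example in a batch, given that one exists, has exactly this conditional law. We can therefore couple the two runs so that they agree until the real run stops or deploys a classifier with $\epsilon_t\le\epsilon$.

In the first phase of the auxiliary run, $X_t$ has density

$$q_t(x)=\omega_x(h_t)\,e_t(x)/\epsilon_t,\qquad\text{where }e_t(x)=\mathbb P(Y\ne h_t(x)\mid X=x).$$

For $w\ge0$ we have $w^2\le2w+4(w-1)^2$. Since $0\le e_t\le1$, this gives

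$$\int q_t^2\,d\mu\le\frac{2\epsilon_t+4V}{\epsilon_t^2}\le M.$$

In the second phase $q_t=1$, so Proposition A.1 applies to the whole auxiliary run.

By (2), $\mathbb P_{\mathcal D(h_t)}(Y\ne f(X))\le2\sqrt{V\nu}\le\epsilon/100$. Hence, in both phases, the conditional probability that $Y_t\ne f(X_t)$ is at most $1/100$. By the Azuma–Hoeffding inequality, the number $F$ of such rounds is at most $T/50$ with probability at least $1-1/n$.

The expert with $b_t=f(X_t)Y_t$ for all $t$ runs the predictor on the labels of $f$. With probability at least $1-5/n$, we have $F\le T/50$ and this expert disagrees with $f(X_t)$ at most $T/20$ times. Its final weight is then at least

$$(7/8)^T\,7^{-F}\,2^{-F-T/20}\ge(7/8)^T\,14^{-T/50}\,2^{-T/20}>(3/4)^T.$$

The last inequality holds because $\frac{\ln14}{50}+\frac{\ln2}{20}<0.09<\ln\frac76$.

If every $\epsilon_t$ exceeded $\epsilon$, the majority vote would be wrong in every round, and the total final weight would be at most $(3/4)^T$. This is a contradiction. So with probability at least $1-5/n$, the real run either deploys a classifier with $\epsilon_t\le\epsilon$ or sees a batch with no errors.

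**The output is accurate.** By Chernoff bounds, a round with $\epsilon_t\le\epsilon$ has empirical error above $2\epsilon$ with conditional probability at most $e^{-m\epsilon/3}\le n^{-2}$. The same bound holds for a round with $\epsilon_t>4\epsilon$ having empirical error at most $2\epsilon$. By a union bound, the output has induced risk at most $4\epsilon$ with probability at least $1-6/n$. Its expected induced risk is at most $4\epsilon+6/n=O(\sqrt{V\nu}+\Delta^3r)$. ∎

### A.3 Proof of Theorem 3.2

We prove the main estimate in a form that also gives Theorem 4.2. Say that $\mathcal H$ *contains $p$ independent trees* if the following holds for every depth $L$. There are a labeled point $(x_0,y_0)$ and points $x^i(b)$, for $i\le p$ and sign strings $b$ of length less than $L$, such that for all $b^1,\dots,b^p\in\{\pm1\}^L$ some $f\in\mathcal H$ satisfies

$$f(x_0)=y_0,\qquad f\big(x^i(b^i_{<j})\big)=b^i_j\quad\text{for all }i\le p,\ j\le L.\tag{5}$$

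**Lemma A.5.** *Suppose $\mathcal H$ contains $p\le n$ independent trees. Put $n'=n/p$ and assume $V\ge1/n'$. Then*

$$R_{\mathcal H}(n,k;V,0)\ge\frac\eta{20},\qquad\text{where }\eta=\min\Big\{1,\ \max\Big\{\sqrt{\frac V{n'(k+1)}},\ \frac{V^{1/3}}{n'^{2/3}}\Big\}\Big\}.$$

*Proof.* Set

$$\epsilon=\frac\eta{13},\qquad\bar k=1+\min\{k,n'\epsilon\},\qquad L=\lceil8\bar k\rceil\le9\bar k,\qquad\alpha=\frac1{16nL}.$$

We claim that $144\,n'\epsilon^2\bar k\le V$. If the first term attains the maximum in $\eta$, this follows from $\bar k\le k+1$. Otherwise, using $V\ge1/n'$,

$$n'\epsilon^2\bar k\le n'\epsilon^2+n'^2\epsilon^3\le\frac V{13^2}+\frac V{13^3}<\frac V{144}.$$

**The instance.** Draw $b^1,\dots,b^p$ independently and uniformly, and write $x_{i,j}=x^i(b^i_{<j})$. These $pL$ points and $x_0$ are distinct. Indeed, suppose two coincide. Flip the bit that labels one of the tree points, choosing the deeper one if both are in the same tree. Neither point moves, and one of the two values of that bit contradicts (5).

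Let $\mu$ give mass $\alpha$ to each $x_{i,j}$ and the remaining mass $1-p/(16n)$ to $x_0$. Label the points as in (5). For a classifier $h$, let $j_i(h)$ be the first $j$ with $h(x_{i,j})\ne b^i_j$, or $L$ if there is none. The response moves mass $\epsilon$ to

$$S(h)=\{x_{i,j_i(h)}:i\le p\}.$$

By (3), its variance is at most $\epsilon^2/(p\alpha)=16n'L\epsilon^2\le V$. This is a $(V,0)$-instance, and its minimum induced risk is zero.

**Removing direct observations of a branch.** Fix a learner and an index $i$, and condition on the other branches. Generate each example by first choosing a component of its distribution.

- A *hit* comes from the moved mass at $x_{i,j_i(h)}$. It has probability $\epsilon/p$ in a draw from $\mathcal D(h)$ and probability zero in a source draw.
- A *leak* comes from the part of $\mu$ on branch $i$. It has probability at most $L\alpha=1/(16n)$.
- Every other example has a law that, given the deployed classifier, does not depend on $b^i$.

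The probabilities of the three types do not depend on $b^i$ either. Consider a modified experiment in which every leak is replaced by $(x_0,y_0)$. It agrees with the real experiment with probability at least $15/16$.

**Counting revealed bits.** In the modified experiment, generate the bits of $b^i$ in order and only when needed. They are needed at the first hit of a deployment of $h$, to determine $j_i(h)$ and its label. Later hits of the same deployment repeat that example. We also generate bits once at the end, to determine $j_i(\hat h)$ and its label. The number of these occasions is at most $1+\min\{k,\#\text{hits}\}$, whose expectation is at most $\bar k$.

Given everything generated so far, the remaining bits are independent and uniform. The point $x_{i,j}$ is determined before $b^i_j$ is generated. Each new bit therefore disagrees with the classifier in question with probability $1/2$, and a disagreement ends the occasion. So each occasion uses at most two new bits in conditional expectation.

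The index $j_i(\hat h)$ is at most the total number of bits generated. Hence $\mathbb E\,j_i(\hat h)\le2\bar k$, and Markov's inequality gives $\mathbb P(j_i(\hat h)=L)\le1/4$.

**Conclusion.** In the real experiment, $j_i(\hat h)<L$ with probability at least $1-\frac14-\frac1{16}=\frac{11}{16}$. On this event $\hat h$ misclassifies $x_{i,j_i(\hat h)}$, which has induced mass at least $\epsilon/p$. Summing over $i$, the expected induced risk is at least $11\epsilon/16\ge\eta/20$. This is an average over the branches, so the bound holds for some fixed choice of them. ∎

*Proof of Theorem 3.2.* A class of infinite Littlestone dimension satisfies the definition with $p=1$. To see this, take a tree of depth $L+1$, let $x_0$ be its root, let $y_0=+1$, and use the corresponding subtree. A $(V,0)$-instance is also a $(V,\nu)$-instance, so Lemma A.5 covers both terms of $r(n,k)$.

For the remaining term, assume $\nu>0$. Since $\mathcal H$ is infinite, there are distinct points $x_0,z$, a label $y_0$, and $2(k+1)$ distinct hypotheses that label $x_0$ by $y_0$. Choose $h^\circ$ uniformly among these hypotheses.

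Let the source give mass $\nu/2$ to $z$, with a uniformly random label, and the remaining mass to $(x_0,y_0)$. The source error of $h^\circ$ is $\nu/4$. The response to $h^\circ$ moves all mass to $x_0$, which has variance $\nu/(2-\nu)\le V$. The response to every other classifier moves mass $\epsilon=\min\{1,\sqrt{V\nu/2}\}$ to $z$, which has variance at most $V$ by (3). Thus $h^\circ$ has induced risk zero, and every other classifier has induced risk at least $\epsilon/2$.

Run the learner in a reference experiment in which every classifier receives the second response. It deploys or outputs at most $k+1$ classifiers, independently of $h^\circ$. With probability at least $1/2$ none of them is $h^\circ$, and then the real run is identical. The expected excess induced risk is therefore at least $\epsilon/4\ge\frac16\min\{1,\sqrt{V\nu}\}$.

The largest of the three terms is at least a third of their sum, which proves the theorem. ∎

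### A.4 Proof of Corollary 3.3

The middle case follows from Theorems 3.1 and 3.2, since $r(n,n)=\Theta(n^{-2/3})$ for fixed $V$.

Instances with no response are ordinary realizable learning problems. Their minimax expected error is $\Omega(1/n)$ when $|\mathcal H|\ge3$, and $\Omega(1)$ when the VC dimension is infinite (Blumer et al., 1989). This gives the other two lower bounds.

If the Littlestone dimension is $\ell<\infty$, some deterministic online predictor makes at most $\ell$ mistakes on every realizable sequence (Littlestone, 1988). Deploy its current classifier and draw $m=\lfloor n/(\ell+1)\rfloor$ examples. Output the classifier if it makes no errors, and otherwise update the predictor on one misclassified example. The procedure ends within $\ell+1$ rounds.

A round with induced risk $\epsilon$ contributes $\epsilon(1-\epsilon)^m\le1/(m+1)$ to the expected risk of the output. That risk is therefore at most

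$$(\ell+1)/(m+1)\le(\ell+1)^2/n.\tag{6}$$

∎

### A.5 Proof of Theorem 4.1

We use the closure algorithm (Helmbold et al., 1990). It takes $\tau$ to be the coordinatewise minimum of all positive examples seen, or $(2,\dots,2)$ if there are none. It never accepts a negative point, and its error set shrinks as examples are added.

Suppose its data include $m$ independent examples from some distribution. A fresh example from that distribution is misclassified only if it is positive and, in some coordinate, strictly smaller than all other positives among the $m+1$ examples. At most $d$ examples have this property. By exchangeability, the expected error is at most $d/(m+1)$.

Put $n'=n/d$ and $k^*=(Vn')^{1/3}\ge1$. Train $h_1$ on $\lfloor n/2\rfloor$ source examples. Its error set $E_1$ satisfies $\mathbb E\mu(E_1)\le2/n'$. If $k=0$, output $h_1$. By (2), its expected induced risk is at most $2/n'+\sqrt{2V/n'}\le2r(n',0)$.

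Otherwise let $T=\min\{k,\lceil k^*\rceil\}$. In round $t\le T$, deploy $h_t$, draw $\lfloor n/(2T)\rfloor$ examples, and retrain on all data to obtain $h_{t+1}$, with error set $E_{t+1}\subseteq E_t$. Output one of $h_1,\dots,h_T$ uniformly at random.

Write $\delta_t=\mu(E_t\setminus E_{t+1})$, so that $\sum_t\delta_t\le\mu(E_1)$. By (2),

$$\mathrm{Err}_{\mathcal D(h_t)}(h_t)\le\mathbb P_{\mathcal D(h_t)}(X\in E_{t+1})+\delta_t+\sqrt{V\delta_t}.$$

The first term has expectation at most $2T/n'$ by the exchangeability bound. Averaging over $t$ and applying Jensen's inequality, the expected induced risk of the output is at most

$$\frac{2T}{n'}+\frac2{n'T}+\sqrt{\frac{2V}{n'T}}\le\frac{(6+\sqrt2)\,k^*}{n'}+2\sqrt{\frac V{n'(k+1)}}\le8\,r(n',k).$$

∎

### A.6 Proof of Theorem 4.2

Both classes contain $d$ independent trees, where tree $i$ performs a binary search for a number $\tau_i\in(0,1)$.

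For $\mathcal T_d$, take $x_0=(1,\dots,1)$ and $y_0=+1$. The points of tree $i$ have all coordinates other than the $i$th equal to $1$, so their labels under $h_\tau$ depend only on $\tau_i$.

For halfspaces, take $x_0=0$ and $y_0=-1$. Place tree $i$ on the $i$th coordinate axis, and use the classifiers that accept when $\sum_ix_i/\tau_i\ge1$.

Lemma A.5 with $p=d$ gives the result, since the larger of two terms is at least half their sum. ∎

### A.7 Proof of Theorem 5.1

We adapt the hidden-point argument used in lower bounds for proper PAC learning (see Bousquet et al., 2020). Let $\mathcal X=\{(N,i):N\ge1,\ 0\le i\le N\}$. For $1\le i\le N$, let $h_{N,i}$ accept exactly $(N,0)$ and $(N,i)$, and let $\mathcal H$ be the class of all these classifiers.

A shattered pair would have to be of the form $\{(N,0),(N,i)\}$, but no hypothesis accepts the second point without the first. So the VC dimension is one. The online predictor that accepts only known positive points makes at most two mistakes. Hence (6) gives risk at most $9/n$ with three deployments.

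For the lower bound, take $N=4n$ and $\epsilon=\min\{1/2,\sqrt{V/(2N)}\}$. Let $\mu$ give mass $1/2$ to $(N,0)$ and mass $1/(2N)$ to each $(N,i)$ with $i\ge1$. The response to $h_{N,i}$ moves mass $\epsilon$ to $(N,i)$, and all other classifiers induce no shift. By (3), the variance is at most $V$. The labels are given by $h_{N,i^*}$, with $i^*$ uniform. Neither $\mu$ nor the weights depend on $i^*$.

Run the learner in a reference experiment in which only $(N,0)$ is labeled positive. Its examples and its output involve at most $n+1$ indices, independently of $i^*$. With probability at least $1-(n+1)/N\ge1/2$, none of these indices is $i^*$. The real run is then identical, and its output differs from $h_{N,i^*}$.

If that output is $h_{N,i}$ with $i\ne i^*$, it misclassifies $(N,i)$, which has induced mass at least $\epsilon$. Any other member of $\mathcal H$ misclassifies $(N,0)$, which then has mass $1/2\ge\epsilon$. The minimum induced risk is zero, so the expected excess is at least $\epsilon/2\ge\frac16\min\{1,\sqrt{V/n}\}$. ∎
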